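# A Short Proof of the Convergence of Communication-Efficient Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Xu, and Huang (2021) showed that local SGD keeps its linear speedup on smooth non-convex problems when both directions of communication are compressed with error compensation, even if the gradients are unbounded. We give a short, self-contained proof of their theorem. Every variable of the algorithm is measured in one mean-square norm over the whole run. In this norm, the worker and server residuals are controlled by one triangle inequality each, and no recursion is unrolled. The proof covers the full original range of step sizes and gives a smaller constant. Three further estimates give their momentum theorem, with a better dependence on the momentum coefficient.

## Introduction

In federated learning, $K$ workers and a server cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(x;\xi). \tag{1}$$

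Communication can be saved by synchronizing only once every $p$ iterations, and by compressing each message while keeping the unsent part as a residual. Gao, Xu, and Huang (2021), abbreviated GXH below, do both, with residuals at the workers and at the server. For workers with identical data, they obtain the rate $O(1/\sqrt{KT})$ after $T$ iterations and $O(K^{3/2}T^{1/2})$ communication rounds.

The difficulty lies in the residuals. Without a gradient bound, the size of a worker's residual depends on all of its earlier gradients. The server's residual depends in turn on all earlier worker residuals. Estimating them at a fixed time therefore leads to nested sums over the past. The theorem, however, concerns only a time average. *Can it be proved without estimating a residual at any particular time?*

It can. In a norm that averages over the whole run, delaying a sequence does not increase its size. A worker compresses $v_t=w_t+e_{t-p}$, where $w$ is its new update and $e$ is its residual. The residual is at most $\rho<1$ times as large as $v$. Taking norms gives $\|v\|\le\|w\|+\rho\|v\|$, which bounds $v$. The same step works for the server.

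| Quantity | Customary estimate | This paper |
|---|---|---|
| Worker residual | Young's inequality with a $\delta$-dependent parameter, unrolling, exchange of sums | One triangle inequality |
| Server residual | A second such recursion, driven by the first | One triangle inequality |
| Drift between workers | A separate drift lemma | The bound already used for $w$ |
| Descent | Virtual iterate | The same |

Table 1: The customary error-feedback analysis, as it would apply to this algorithm, and the present proof. Here $\delta$ is the compression parameter.

The contributions are:

- We prove Theorem 1 of GXH, with a smaller constant, from a standard descent estimate and three short steps. The descent estimate is also proved here.
- We prove their Theorem 2 with the same residual estimate. This removes a factor $4\big(1+(1-\mu)^{-2}\big)$ from its compression terms, where $\mu$ is the momentum coefficient.

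## Related Works

**Local Updates and Error Compensation** Descent along a virtual iterate comes from perturbed iterate analysis (Mania et al. 2017). It was applied to error compensation by Stich, Cordonnier, and Jaggi (2018) and Karimireddy et al. (2019), and to double compression by Tang et al. (2019) and Zheng, Huang, and Kwok (2019). Yu, Jin, and Yang (2019) analyze momentum local SGD using a momentum-shifted iterate and a negative gradient term retained in the descent inequality. We borrow all of these devices, and Lemma 1 below is standard.

**Convergence Analysis without Bounded Gradients** The simplest earlier argument we know is that of Stich and Karimireddy (2020). They treat compression and local steps separately, and we use their splitting of accumulated gradients into a mean part and a noise part. Li and Li (2023) combine local steps with two-way compression and allow heterogeneous data, under an additional assumption on the average of the compressed messages. Cheng et al. (2024) treat a different bidirectional algorithm, which clears the server residual periodically. These results do not contain the GXH theorems as stated. The text of GXH available to us omits the proofs, so Table 1 compares with the established method rather than with their own derivation.

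**Norms on Sequences** Bounding a feedback loop through norms of entire signals is the small-gain method (Zames 1966). Nedić, Olshevsky, and Shi (2017) used it in distributed optimization with weighted supremum norms. Unsquared residual recursions have also appeared, for example in Bystrov et al. (2026) and, for both directions, in Bai et al. (2026). There they are applied one time step at a time, to inputs with a uniform bound. Our contribution is to apply the small-gain idea in the mean-square norm that the descent inequality already controls, so that no uniform bound is needed.

## Preliminaries

We work in the setting of GXH. The workers have identical data distributions, so $f^{(k)}=f$. The samples $\xi_t^{(k)}$ are independent across workers and iterations. The function $f$ is bounded below by $f^*$, and $\Delta=f(x_0)-f^*$.

**Assumption 1 (Smoothness).** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.

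**Assumption 2 (Bounded variance).** For all $k$ and $x$, the stochastic gradient $\nabla F^{(k)}(x;\xi)$ has mean $\nabla f(x)$, and $\mathbb E\|\nabla F^{(k)}(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Worker $k$ holds the iterate $x_t^{(k)}$. We write

$$g_t^{(k)}=\nabla F^{(k)}(x_t^{(k)};\xi_t^{(k)}),\qquad h_t^{(k)}=\nabla f(x_t^{(k)}),\qquad \tau(t)=p\lfloor t/p\rfloor .$$

A bar denotes the average over workers. For an array of random vectors $a=(a_t^{(k)})$, define

$$\|a\|_T^2=\frac1{TK}\sum_{t=0}^{T-1}\sum_{k=1}^K\mathbb E\|a_t^{(k)}\|^2 ,$$

and let $\langle\cdot,\cdot\rangle_T$ be the corresponding inner product. A sequence with no worker index is regarded as constant in $k$. Two properties follow directly from the definition.

- **Averaging** $a\mapsto\bar a$ is the orthogonal projection onto arrays that are constant in $k$.
- **Delaying** an array in time, with zeros filled in at the start, does not increase its norm.

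Put $H=\|h\|_T$. We bound

$$\mathcal G=\max\Big\{\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2,\ H^2\Big\}.$$

The symbol $\nabla f(x_t)$ in the GXH theorems can be read as the gradient at the averaged model or, following their list of notation, as $\bar h_t$. Since $\|\bar h\|_T\le H$, a bound on $\mathcal G$ covers both readings.

## Convergence of Distributed SGD with Double Compression

### Compressed Local SGD

**Definition 1** (Stich, Cordonnier, and Jaggi 2018). For $0<\delta\le1$, a measurable map $Q:\mathbb R^d\to\mathbb R^d$ is a *$\delta$-contraction* if $\|v-Q(v)\|^2\le(1-\delta)\|v\|^2$ for all $v$.

Fix such a map, and set

$$\rho=\sqrt{1-\delta},\qquad \kappa=\frac{2\rho}{(1-\rho)^2}.$$

Then $\|v-Q(v)\|\le\rho\|v\|$ and $\|Q(v)\|\le(1+\rho)\|v\|$. We restate the first GXH algorithm with hats on the server's variables.

**Algorithm 1.** Start from $x_0^{(k)}=x_0$ and zero residuals. For $t=1,\dots,T$, if $p\nmid t$, set $x_t^{(k)}=x_{t-1}^{(k)}-\eta g_{t-1}^{(k)}$. If $p\mid t$, put $w_t^{(k)}=\eta\sum_{s=t-p}^{t-1}g_s^{(k)}$ and communicate:

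$$v_t^{(k)}=w_t^{(k)}+e_{t-p}^{(k)},\qquad e_t^{(k)}=v_t^{(k)}-Q(v_t^{(k)}), \tag{2}$$

$$\hat v_t=\frac1K\sum_{k=1}^KQ(v_t^{(k)})+\hat e_{t-p},\qquad \hat e_t=\hat v_t-Q(\hat v_t), \tag{3}$$

$$x_t^{(k)}=x_{t-p}^{(k)}-Q(\hat v_t). \tag{4}$$

All workers agree at multiples of $p$. We take $w,v,e,\hat v,\hat e$ to be zero for $t<p$ and hold them constant between communications. Since $Q(0)=0$, equations (2) and (3) then hold at *every* time $t$.

**Theorem 1.** *Under Assumptions 1 and 2, let $A\ge8(1+\kappa^2)$, and let $\eta>0$ satisfy*

$$\eta\le\frac{\sqrt{1+2Ap^2}-1}{Ap^2L},\quad\text{or equivalently}\quad Ap^2\eta^2L^2\le2(1-\eta L). \tag{5}$$

*Then, for every $T\ge1$, Algorithm 1 satisfies*

$$\mathcal G\le\frac{4\Delta}{\eta T}+\frac{2\eta\sigma^2L}{K}+Ap\eta^2\sigma^2L^2. \tag{6}$$

Theorem 1 of GXH is the case $A=a_1+a_2+16$, where

$$a_1=\frac{384(2-\delta)(1-\delta)}{\delta^4},\qquad a_2=\frac{48(1-\delta)}{\delta^2}.$$

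This value is admissible. Indeed, $1-\rho=\delta/(1+\rho)$ and $(1+\rho)^4\le4(1+\rho)^2\le8(1+\rho^2)=8(2-\delta)$, so

$$12\kappa^2=\frac{48(1-\delta)(1+\rho)^4}{\delta^4}\le a_1. \tag{7}$$

Thus $8(1+\kappa^2)$ is at most two thirds of their constant. Substitution in (6) gives the linear speedup.

**Corollary 1.** *If, in Theorem 1, $\eta=\sqrt{K/T}$ and $p\le T^{1/2}/(LK^{3/2})$, then*

$$\mathcal G\le\frac{4\Delta+(2+A)\sigma^2L}{\sqrt{KT}}.$$

For this $\eta$, condition (5) holds whenever $1\le p\le T^{1/2}/(\sqrt A\,LK^{3/2})$, because then $Ap^2\eta^2L^2\le1$ and $\eta L\le1/2$. For fixed $\delta,L$ and large $T$, it follows that $O(K^{3/2}T^{1/2})$ rounds suffice.

### Compressed Momentum Local SGD

**Algorithm 2.** Fix $0\le\mu<1$ and $m_0^{(k)}=0$. Run Algorithm 1 with $g$ replaced, both in the local steps and in $w$, by the direction

$$y_t^{(k)}=\mu m_t^{(k)}+g_t^{(k)},\qquad\text{where}\qquad m_{t+1}^{(k)}=\begin{cases}\bar y_t,&p\mid t+1,\\ y_t^{(k)},&\text{otherwise.}\end{cases} \tag{8}$$

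As in GXH, the momentum vectors are averaged without compression. Put $b=1/(1-\mu)$.

**Theorem 2.** *Under Assumptions 1 and 2, let $A\ge8+12\kappa^2$, and suppose that $\gamma=b\eta>0$ satisfies*

$$(Ap^2+12\mu^2b^2)\gamma^2L^2\le2(1-\gamma L). \tag{9}$$

*Then, for every $T\ge1$, Algorithm 2 satisfies*

$$\mathcal G\le\frac{4\Delta}{\gamma T}+\frac{2\gamma\sigma^2L}{K}+\Big(Ap+\frac{12\mu^2b^2}{K}\Big)\gamma^2\sigma^2L^2. \tag{10}$$

The bound in Theorem 2 of GXH is (10) with $A=16+4(1+b^2)(a_1+a_2)$, which is admissible by (7). Their step-size condition is

$$\eta\le\frac{\sqrt{b^2+2A'p^2}-b}{A'p^2L},\qquad A'=b^2(A+12b^2).$$

It is equivalent to $(A+12b^2)p^2\gamma^2L^2\le2(1-\gamma L)$, which implies (9). Their theorem therefore follows in full. By (7), one may also take $A=8+a_1$, which does not depend on $\mu$.

**Corollary 2.** *If, in Theorem 2, $\eta=\sqrt{K/T}$ and $p\le T^{1/2}/(LK^{3/2})$, then*

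$$\mathcal G\le\frac{4(1-\mu)\Delta+(2b+Ab^2)\sigma^2L}{\sqrt{KT}}+\frac{12\mu^2b^4\sigma^2L^2}{T}.$$

This is again a substitution. The bound is $O(1/\sqrt{KT})$ for $T\ge K$.

## Proofs

### The Descent Estimate

All variables of both algorithms have finite second moments. This follows by induction on $t$, since $\nabla f$ and $Q$ grow at most linearly and the noise has bounded variance. All norms below are therefore finite.

The noise vectors $g_t^{(k)}-h_t^{(k)}$ are centered and independent across workers, conditionally on the samples before time $t$. Hence they are pairwise orthogonal in mean square, and

$$\|\bar g\|_T^2\le H^2+\sigma^2/K. \tag{11}$$

**Lemma 1.** *For either algorithm and any $\gamma>0$, let $z_t=x_0-\gamma\sum_{s<t}\bar g_s$ and $D=\|x-z\|_T$. Then*

$$\mathcal G\le\frac{4\Delta}{\gamma T}+\frac{2\gamma\sigma^2L}{K}+4L^2D^2-2(1-\gamma L)H^2 .$$

*Proof.* Smoothness gives

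$$f(z_{t+1})\le f(z_t)-\gamma\langle\nabla f(z_t),\bar g_t\rangle+\tfrac12L\gamma^2\|\bar g_t\|^2 .$$

Take expectations and sum over $t<T$. Since $z_t$ depends only on samples before time $t$, and $f(z_T)\ge f^*$, (11) yields

$$2\langle\nabla f(z),h\rangle_T\le\frac{2\Delta}{\gamma T}+\gamma L\Big(H^2+\frac{\sigma^2}{K}\Big).$$

On the other hand,

$$2\langle\nabla f(z),h\rangle_T=\|\nabla f(z)\|_T^2+H^2-\|\nabla f(z)-h\|_T^2\ge\|\nabla f(z)\|_T^2+H^2-L^2D^2 .$$

Both $x$ and $\bar x$ are within distance $D$ of $z$, so $\mathcal G\le2\|\nabla f(z)\|_T^2+2L^2D^2$. Combining this with the last two displays proves the lemma. ∎

### Proof of Theorem 1

We apply Lemma 1 with $\gamma=\eta$, so it remains to bound $D$.

**Step 1: Sums over one round.** Let $u_t^{(k)}=\eta\sum_{s=\tau(t)}^{t-1}g_s^{(k)}$, so that $x_t^{(k)}=\bar x_{\tau(t)}-u_t^{(k)}$. Both $u$ and $w$ have the form $\eta\sum_{s\in I_t}g_s^{(k)}$ with deterministic sets $I_t\subseteq\{0,\dots,t-1\}$. Each set has at most $p$ elements, and each $s$ lies in at most $p$ of the sets. Cauchy–Schwarz for the $h$ terms and orthogonality for the noise give

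$$\mathbb E\Big\|\sum_{s\in I_t}g_s^{(k)}\Big\|^2\le2p\sum_{s\in I_t}\mathbb E\|h_s^{(k)}\|^2+2p\sigma^2 .$$

Averaging over $t$ and $k$, we obtain

$$\|u\|_T,\ \|w\|_T\le W:=\gamma\sqrt{2(p^2H^2+p\sigma^2)}. \tag{12}$$

**Step 2: Both residuals.** Take norms in (2) and (3). Neither delaying nor averaging increases the norm, so

$$\|v\|_T\le W+\rho\|v\|_T,\qquad \|\hat v\|_T\le(1+\rho)\|v\|_T+\rho\|\hat v\|_T .$$

The total residual $r=\bar e+\hat e$ therefore satisfies

$$\|r\|_T\le\rho\big(\|v\|_T+\|\hat v\|_T\big)\le\rho\Big(1+\frac{1+\rho}{1-\rho}\Big)\frac{W}{1-\rho}=\kappa W. \tag{13}$$

**Step 3: Distance to the virtual iterate.** Equations (2) and (3) give $Q(\hat v_t)=\bar w_t+r_{t-p}-r_t$. By (4), the sequence $\bar x-r$ thus changes by $-\bar w_t$ over the round ending at time $t$. Within a round, $r$ is constant. Hence, at all times,

$$\bar x_t-r_t=x_0-\eta\sum_{s<t}\bar g_s. \tag{14}$$

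The right side is $z_t$, so $x-z=(\bar u-u)+r$. These two summands are orthogonal, and $\|u-\bar u\|_T\le\|u\|_T$. By (12) and (13),

$$4L^2D^2\le4L^2(1+\kappa^2)W^2\le A\eta^2L^2(p^2H^2+p\sigma^2).$$

Insert this in Lemma 1. By (5), the coefficient of $H^2$ is nonpositive, and the remaining terms are (6). ∎

**Remark.** The constant $\kappa$ in Step 2 is the best possible for general inputs $w$ and general $\delta$-contractions. Take $d=K=p=1$, $Q(v)=(1+\rho)v$, and $w_t=(-1)^t$ for $t\ge1$. Then $(-1)^tv_t\to1/(1-\rho)$ and $(-1)^t\hat v_t\to(1+\rho)/(1-\rho)^2$, so $|r_t|\to\kappa$.

### Proof of Theorem 2

Now $\gamma=b\eta$, and $u,w$ are formed from $y$ instead of $g$. Three further estimates are needed.

**Sums over one round.** By (8), $y_s^{(k)}=\sum_{j\ge0}\mu^jg_{s,j}^{(k)}$, where

$$g_{s,j}^{(k)}=\begin{cases}g_{s-j}^{(k)},&s-j\ge\tau(s),\\ \bar g_{s-j},&0\le s-j<\tau(s),\\ 0,&s-j<0.\end{cases}$$

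For fixed $j$, this array is $g$ delayed by $j$ steps and averaged over workers at some deterministic times. Its $h$ part therefore has norm at most $H$. Its noise terms are still orthogonal for distinct $s$, with second moments at most $\sigma^2$. The computation in Step 1 thus applies to each $j$. Since $\eta\sum_j\mu^j=\gamma$, the triangle inequality gives (12). Step 2 uses only (2), (3) and (12), so (13) holds as well.

**Averaged momentum.** By (8), $\bar m_{t+1}=\bar y_t=\mu\bar m_t+\bar g_t$. Taking norms gives $\|\bar m\|_T\le\mu\|\bar m\|_T+\|\bar g\|_T$, so $\|\bar m\|_T\le b\|\bar g\|_T$.

**Distance to the virtual iterate.** Summing the same recursion gives

$$\eta\sum_{s<t}\bar y_s=\gamma\sum_{s<t}\bar g_s-\gamma\mu\bar m_t .$$

Identity (14) now holds with $\bar y$ in place of $\bar g$. Hence $x-z=(\bar u-u)+(r+\gamma\mu\bar m)$, which is again an orthogonal sum. Using $(\alpha+\beta)^2\le\frac32\alpha^2+3\beta^2$ and then (11),

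$$\begin{aligned}4D^2&\le4W^2+4\big(\kappa W+\gamma\mu b\|\bar g\|_T\big)^2\\&\le(4+6\kappa^2)W^2+12\gamma^2\mu^2b^2\|\bar g\|_T^2\\&\le\gamma^2(Ap^2+12\mu^2b^2)H^2+\gamma^2\Big(Ap+\frac{12\mu^2b^2}{K}\Big)\sigma^2 .\end{aligned}$$

Insert this in Lemma 1. By (9), the coefficient of $H^2$ is nonpositive, and the remaining terms are (10). ∎

## Conclusions

Both convergence theorems of Gao, Xu, and Huang follow from a standard descent estimate once the algorithm is measured in a single norm over the whole run. Compression enters the bounds only through (13), which results from taking norms of the two update rules. That inequality does not depend on how the local updates are produced, so it serves unchanged for the momentum method.
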